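# The total sensitivity of clustering, and the price of the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be the family of functions $x\mapsto\min_{i\le k}\varrho(x,c_i)^\alpha$ on a metric space. Langberg and Schulman proved that for $\alpha\ge1$ its total sensitivity is at most $(k+1)4^\alpha+2^\alpha$. From this they obtained $\varepsilon$-approximators of size $\tilde O(\alpha^4 16^\alpha k^3d^2/\varepsilon^2)$ for every norm on $\mathbb R^d$.

We determine how far both bounds can be lowered. For $1\le\alpha\le2$ the worst-case total sensitivity is exactly $k-1+3^\alpha$; for $k$-means this is $k+8$. For $\alpha>2$ and $k$ above an explicit threshold it is exactly $(k+1)\big(1+(2^\alpha/k)^{1/(\alpha-1)}\big)^{\alpha-1}$. For all $k$ and all $\alpha\ge1$ it is within a factor 2 of $(k^{1/\alpha}+2)^\alpha$.

For $\alpha\ge2$, small $\varepsilon$ and large $d$, the worst-case size of an approximator supported on the data is $kd(k^{1/\alpha}+2)^{\alpha-2}/\varepsilon^2$, up to logarithms and a fixed power of $\alpha$. When $\log k=o(\alpha)$, the best possible replacement for $16^\alpha$ is $3^{\alpha+o(\alpha)}$ for general norms and $2^{\alpha/2+o(\alpha)}$ for the Euclidean norm, even if the approximator may use arbitrary points.

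## 1 Introduction

We consider multiplicative approximation of the integrals $\bar f=\int f\,d\mu$ in the following setting.

(a) $f$ belongs to the family $W(\mathcal X,k,\alpha)$ of functions $f_C(x)=\varrho(x,C)^\alpha$. Here $\mathcal X=(X,\varrho)$ is a separable metric space, $C\subseteq X$ is a nonempty set of at most $k$ *centers*, and $\alpha\ge1$.

(b) $\mu$ is a probability measure on $X$ with a finite moment of order $\alpha$.

A measure $\nu$ is an *$\varepsilon$-approximator* for $\mu$ if $\int f\,d\nu\in(1\pm\varepsilon)\bar f$ for every $f$ in the family. Its *size* is the cardinality of its support. Langberg and Schulman [10] construct approximators by sampling in proportion to the *sensitivity*
$$\sigma(x)=\sup_{f:\ \bar f>0} f(x)/\bar f .$$
The number of samples is governed by the *total sensitivity* $\int\sigma\,d\mu$.

DEFINITION 1. *$\mathfrak S(k,\alpha)$ is the supremum of $\int\sigma\,d\mu$ over all $\mathcal X$ and $\mu$. $\mathfrak S_2(k,\alpha)$ is the supremum over Euclidean spaces of all finite dimensions.*

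The first supremum does not change if $\mathcal X$ is restricted to finite-dimensional normed spaces (Section 2.1).

**1.1 The general approach: one extra center.** The usual bound on $\sigma$ compares a set $C$ with an optimal $k$-clustering, and it loses a constant factor on each cluster. That loss can occur only if the cluster carries much of the cost of $C$. But adding the cluster's own center to $C$ gives a solution with $k+1$ centers. So the optimal cost with $k+1$ centers bounds from below what $C$ pays *outside* the cluster. Using the optimal clusterings with $k$ and with $k+1$ centers together leads to exact answers.

**1.2 Our results.** We begin with the total sensitivity.

THEOREM 1.1. *(1) For $1\le\alpha\le2$ and every $k$, $\ \mathfrak S(k,\alpha)=k-1+3^\alpha$.*

*(2) For $\alpha>2$ and $k\ge2\cdot12^{(\alpha-1)/(\alpha-2)}$,*
$$\mathfrak S(k,\alpha)=(k+1)\Big(1+(2^\alpha/k)^{1/(\alpha-1)}\Big)^{\alpha-1}.$$

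*(3) For every $\alpha\ge1$ and every $k$, $\ \tfrac12(k^{1/\alpha}+2)^\alpha\le\mathfrak S(k,\alpha)\le(k^{1/\alpha}+2)^\alpha$.*

Thus for each fixed $\alpha$ the leading coefficient of $k$ is 1, in place of $4^\alpha$. The excess over $k$ is constant up to $\alpha=2$, and has order $k^{(\alpha-2)/(\alpha-1)}$ beyond. In Euclidean space the growth in $\alpha$ is slower.

THEOREM 1.2. *Let $\alpha\ge2$. Then $\mathfrak S_2(1,\alpha)=2^{\alpha/2}$. If $\ln(2k)\le\alpha$, then*
$$2^{\alpha/2}\le\mathfrak S_2(k,\alpha)\le2^{\alpha/2}\exp\!\big(O(\alpha^{2/3}\ln^{1/3}(2k))\big).$$

Next we consider approximators. All implied constants in this paper are absolute; in particular, none depends on $\alpha$. Write $\ell=\alpha+\ln(kd/\varepsilon)$.

THEOREM 1.3. *Let $\alpha\ge2$ and $\varepsilon\le1/(100k^{1/\alpha})$, and put*
$$N=\frac{kd\,(k^{1/\alpha}+2)^{\alpha-2}}{\varepsilon^2}.$$

*(1) For every norm on $\mathbb R^d$, every $\mu$ has an $\varepsilon$-approximator of size $O(\alpha^2\ell N)$ supported in $\operatorname{support}(\mu)$.*

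*(2) If $d\ge C_0\alpha^2\ell$ for a sufficiently large constant $C_0$, there are a norm on $\mathbb R^d$ and a measure $\mu$ for which every $\varepsilon$-approximator supported in $\operatorname{support}(\mu)$ has size $\Omega(N/(\alpha^2\ell))$.*

The power of $k$ here is not monotone in $\alpha$. As $k\to\infty$, the quantity $N\varepsilon^2/(3^\alpha d)$ is of order $k$ at $\alpha=2$, is $k^{2-o(1)}$ at $\alpha=\sqrt{\ln k}$, and is of order $k^{4/3}$ at $\alpha=\ln^2k$.

The exponential dependence on $\alpha$ persists when the support of $\nu$ is unrestricted.

THEOREM 1.4. *Let $\alpha\ge2$ and $\varepsilon\le1/2$.*

*(1) For every norm on $\mathbb R^d$, every $\mu$ has an $\varepsilon$-approximator of size $O(\mathfrak S(k,\alpha)\,kd\ell/\varepsilon^2)$. For the Euclidean norm, $\mathfrak S$ may be replaced by $\mathfrak S_2$.*

*(2) In some dimension $d=O(\alpha^5)$ there are a norm and a measure for which every $\frac12$-approximator, wherever supported, has size $\Omega(3^\alpha/\alpha^2)$. For the Euclidean norm the same holds with $\Omega(2^{\alpha/2}/\alpha^2)$. Both bounds hold for every $k\ge1$.*

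Together with Theorems 1.1 and 1.2, this identifies the optimal bases as $3$ and $\sqrt2$ whenever $\log k=o(\alpha)$.

Some cases are not settled here. For $\alpha>2$ and $k$ below the threshold, we have $\mathfrak S(k,\alpha)$ only to within a factor 2, except that $\mathfrak S(1,\alpha)=3^\alpha$. We do not find $\mathfrak S_2(k,\alpha)$ exactly for $k\ge2$. The full lower bound of Theorem 1.3 is proved only for approximators supported on the data.

**1.3 Related work.** Total sensitivity was introduced in [10]. Later bounds for clustering, such as those of Varadarajan and Xiao [13] and of Bachem, Lucic and Krause [1], also have the form $2^{O(\alpha)}k$. At $\alpha=1$ the usual triangle-inequality estimate already gives $k+2$, and we claim no novelty for that upper bound. The value $\mathfrak S_2(1,2)=2$ appears in [12].

Feldman and Langberg [6] and Braverman, Feldman and Lang [3] sharpened the passage from total sensitivity to sample size. Theorem 1.4(1) is a statement of this known type.

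When $\alpha$ is a constant, coreset sizes are well understood. See Cohen-Addad, Saulpic and Schwiegelshohn [5], Cohen-Addad, Larsen, Saulpic and Schwiegelshohn [4], and Huang, Li and Wu [8]. Hu, Huang, Li and Xu [7] recently gave tight bounds in Euclidean and doubling metrics. Theorem 1.3 uses ideas from this line of work: subtracting the cost of a cluster center to reduce variance, and forcing discrepancy in far-apart copies of an instance. Its contribution is the dependence on $\alpha$, jointly with the other parameters and inside a $d$-dimensional normed space. We do not claim its specialization to constant $\alpha$ as a new bound for doubling metrics.

The closest earlier work on growth with $\alpha$ is that of Huang and Vishnoi [9]. They proved the Euclidean lower bound $\Omega(k\min\{d,2^{\alpha/20}\})$, whereas the sensitivity bound of [10] leads through [3] to an upper bound with the factor $4^\alpha$. Theorems 1.2 and 1.4 close this gap in the base.

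The proof of Theorem 1.2 adapts Lewis's change of density [11] for $k=1$. For general $k$ it uses an increment argument like the one for enclosing balls in [2].

**1.4 Layout of the paper.** Section 2 contains the extremal examples and a bound for a single cluster. Sections 3 and 4 treat total sensitivity in general and in Euclidean spaces. Section 5 constructs approximators, and Sections 6 and 7 prove the lower bounds on their size.

## 2 Total sensitivity: examples and a local bound

**2.1 Two reductions.** In bounding total sensitivity we may assume that $\mu$ has finite support. To see this, choose finite-valued maps $T_n:X\to X$ converging to the identity pointwise and in $L^\alpha(\mu)$. Let $\sigma_n$ be the sensitivity for the image of $\mu$ under $T_n$. Whenever $\bar f>0$,
$$f(T_nx)\Big/\int f\circ T_n\,d\mu\ \longrightarrow\ f(x)/\bar f .$$
Hence $\sigma(x)\le\liminf\sigma_n(T_nx)$, and Fatou's lemma applies.

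Let $Y$ be the finite support. The map $c\mapsto(\varrho(c,y))_{y\in Y}$ into $\ell_\infty^Y$ preserves all distances from points of $X$ to points of $Y$. Allowing more centers only increases $\sigma$. So in studying $\mathfrak S(k,\alpha)$ we may take $\mathcal X=\ell_\infty^Y$, where optimal clusterings exist.

Let $\Delta_j$ be the least value of $\bar f_C$ over sets of at most $j$ centers. If $\Delta_{k+1}=0$ then $|Y|\le k+1$. Since $\mu(x)\sigma(x)\le1$, the total sensitivity is then at most $k+1$, which is below every upper bound in Theorem 1.1. In proving that theorem we may therefore assume $\Delta_{k+1}>0$.

**2.2 Case studies.**

PROPOSITION 1. *For every $r\ge1$,*
$$\mathfrak S(k,\alpha)\ge\frac{(k+1)(r+2)^\alpha}{r^\alpha+k}.$$

*Proof.* Let $Y$ consist of $k+1$ groups of $n$ points. Distances are 2 within a group and $r+1$ between groups. Let $\mu$ be uniform, and embed $Y$ in $\ell_\infty^Y$ as above.

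Fix $x\in Y$. For each of the $k$ groups $G$ not containing $x$, define a vector $c_G\in\ell_\infty^Y$ as follows. It equals 1 on $G$, equals $r$ on the other members of the group of $x$, and equals $r+2$ elsewhere. For all $y,y'\in Y$,
$$|c_G(y)-c_G(y')|\le\varrho(y,y')\le c_G(y)+c_G(y').$$
Hence the distance from $c_G$ to $y$ is $c_G(y)$.

With these $k$ centers, $f(x)=(r+2)^\alpha$ and
$$\bar f\le\frac{kn+(n-1)r^\alpha+(r+2)^\alpha}{(k+1)n}.$$
This holds for every $x$. Let $n\to\infty$. ∎

PROPOSITION 2. $\mathfrak S(k+1,\alpha)\ge\mathfrak S(k,\alpha)+1$.

*Proof.* Take a finitely supported $\mu$ in a normed space, with a nearly optimal witness $C_x$ for each $\sigma(x)$. Replace $\mu$ by $\frac12\mu+\frac12\delta_z$, where $z$ is very far away. The centers $C_x\cup\{z\}$ give $x$ the same share of the total cost as before. A single center at an old point gives $z$ a share tending to 1 as $z\to\infty$. ∎

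These propositions give all the lower bounds in Theorem 1.1. For Part (1), take $k=r=1$ and iterate Proposition 2. For Part (3), take $r=k^{1/\alpha}$. For Part (2), take $r=(k/2)^{1/(\alpha-1)}$. Then $r^\alpha+k=r^{\alpha-1}(r+2)$, and the bound becomes
$$(k+1)(1+2/r)^{\alpha-1},\tag{2.1}$$
which is the stated value.

**2.3 The contribution of one cluster.** For $0\le b\le1$ and $v\ge0$ define
$$\Gamma_b(v)=\sup_{A\ge0}\frac{(A^{1/\alpha}+v^{1/\alpha})^\alpha}{\max(1,A+b)}.$$
The supremum may be restricted to $A\ge1-b$. Note also that $\Gamma_b$ is nonincreasing in $b$.

LEMMA 2.1. *Let $U\subseteq Y$ be nonempty, let $u\in X$, and put $\delta=\int_U\varrho(x,u)^\alpha d\mu$. Suppose that $\Delta_k\ge1$ and $0\le b\le\min\{1,(\Delta_{k+1}-\delta)_+\}$. If $G\ge\Gamma_b$ is concave and nondecreasing, then*
$$\int_U\sigma\,d\mu\le G(2^\alpha\delta).$$

*Proof.* Put $p=\mu(U)$. Let $f=f_C$ and $A=\int_Uf\,d\mu$. Considering the centers $C\cup\{u\}$ shows that $f$ has integral at least $b$ outside $U$. So $\bar f\ge\max(1,A+b)$.

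Minkowski's inequality on $U$ gives
$$p^{1/\alpha}\varrho(u,C)\le A^{1/\alpha}+\delta^{1/\alpha}.\tag{2.2}$$
Put $v(x)=(\delta^{1/\alpha}+p^{1/\alpha}\varrho(x,u))^\alpha$. Then $pf(x)\le(A^{1/\alpha}+v(x)^{1/\alpha})^\alpha$, and so $p\sigma(x)\le G(v(x))$.

By Minkowski's inequality again, the mean of $v$ over $U$ is at most $2^\alpha\delta$. Jensen's inequality finishes the proof. ∎

## 3 Total sensitivity in general metric spaces

We prove the upper bounds of Theorem 1.1. Rescaling the metric does not change $\sigma$, and we do so freely. The costs of the clusters in an optimal clustering are denoted $\delta_i$. For $\alpha>1$ put $q=1/(\alpha-1)$.

**3.1 Part (3).** Scale so that $\Delta_k=1$, and take an optimal $k$-clustering. The function $\Gamma_0(v)=(1+v^{1/\alpha})^\alpha$ is concave. By Lemma 2.1 and Minkowski's inequality,
$$\int\sigma\,d\mu\le\sum_{i=1}^k(1+2\delta_i^{1/\alpha})^\alpha\le(k^{1/\alpha}+2)^\alpha .$$
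This also settles Part (1) for $\alpha=1$.

**3.2 Part (1).** Let $1<\alpha\le2$, so that $q\ge1$. Put $M=3^{\alpha-1}$ and $\kappa=(3/2)^{\alpha-1}$.

CLAIM 1. $\Gamma_b(v)\le\max\{1,M(1-b)\}+\kappa v$.

*Proof.* Decreasing $b$ if necessary, we may assume that $K:=M(1-b)\ge1$. By Hölder's inequality,
$$(A^{1/\alpha}+v^{1/\alpha})^\alpha\le(K+\kappa v)\big((A/K)^q+\tfrac23\big)^{1/q}.$$
So it suffices to show that $(A/K)^q+\frac23\le(A+b)^q$ for $A\ge1-b$. Both sides equal 1 at $A=1-b$. The right side has the larger derivative, because $q\ge1$ and $K\ge1$. ∎

Let $\theta=1-1/(2M)$. Scale so that
$$\min\{\Delta_k,\ \Delta_{k+1}/\theta\}=1 .$$
For a cluster of cost $\delta$, Lemma 2.1 then applies with $b=(\theta-\delta)_+$. Since $2^\alpha\kappa=2M$ and $M(1-\theta)=\frac12$, Claim 1 gives
$$\int_U\sigma\,d\mu\le1+2M\delta+\big(M\min(\delta,\theta)-\tfrac12\big)_+ .\tag{3.1}$$

In any clustering of total cost at most 1, the last terms of (3.1) sum to at most $M-1$. Indeed, a single positive term is at most $M\theta-\frac12=M-1$, and two or more positive terms sum to at most $M\sum\delta_i-1$.

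**Case 1: $\Delta_k=1$.** Sum (3.1) over an optimal $k$-clustering. The total is at most $k+2M+(M-1)$.

**Case 2: $\Delta_{k+1}=\theta$.** Sum (3.1) over an optimal $(k+1)$-clustering. The total is at most $(k+1)+2M\theta+(M-1)$.

Both bounds equal $k-1+3M=k-1+3^\alpha$.

**3.3 Part (2).** Now $\alpha>2$, so $q<1$.

CLAIM 2. *For $0\le b<1$, the function $\Gamma_b$ is concave.*

*Proof.* We have seen this for $b=0$. For $b>0$, the ratio $(A^{1/\alpha}+v^{1/\alpha})^\alpha/(A+b)$ increases up to $A=b(b/v)^q$ and then decreases. Define $v_0$ by $b(b/v_0)^q=1-b$. Then
$$\Gamma_b(v)=\begin{cases}(1+(v/b)^q)^{1/q},&v\le v_0,\\ ((1-b)^{1/\alpha}+v^{1/\alpha})^\alpha,&v\ge v_0.\end{cases}$$
Both expressions are concave. The first is everywhere at least the second, with equality at $v_0$, so their derivatives agree there. ∎

Let $r=(k/2)^{1/(\alpha-1)}$, and define
$$g(t)=(t+2)^{\alpha/2-1}(2+t^{1-\alpha}),\qquad\lambda=g(r)^2,\qquad E(t)=\frac{\big((t+2)^{\alpha/2}-\sqrt\lambda\big)_+^2}{t^\alpha-1}\quad(t>1).$$

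CLAIM 3. *We have $\lambda>3^\alpha$ and $\sup_{t>1}E(t)=E(r)\ge1$.*

*Proof.* The assumption on $k$ says that $r^{\alpha-2}\ge12$. Since $r+2\ge3r^{1/3}$,
$$\lambda\ge4\cdot3^{\alpha-2}\cdot12^{1/3}>3^\alpha=g(1)^2 .$$

The sign of $g'(t)$ is that of $(\alpha/2-1)(2t^\alpha+t)-(\alpha-1)(t+2)$. This expression is convex in $t$ and negative at $t=1$. So on $[1,\infty)$ the function $g$ first decreases and then increases. As $g(r)>g(1)$, it follows that $g\le g(r)$ on $[1,r]$ and $g\ge g(r)$ on $[r,\infty)$.

Where $E$ is positive, $E'(t)$ has the sign of $\sqrt\lambda-g(t)$. Thus $E$ is largest at $r$. Finally, $E(t)\to1$ as $t\to\infty$. ∎

Scale so that $\Delta_{k+1}=1$, and take an optimal $(k+1)$-clustering. Consider a cluster $U$ of cost $\delta>0$. Apply Lemma 2.1 with $b=1-\delta$ and $G=\Gamma_b$, and substitute $A=t^\alpha\delta$. This gives
$$\int_U\sigma\,d\mu\le\sup_{t\ge1}\frac{\delta P}{z},\qquad\text{where }P=(t+2)^\alpha,\quad z=1+(t^\alpha-1)\delta .$$
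If $P\le\lambda$, then $\delta P/z\le\lambda\delta$. Otherwise $t>1$, and
$$\frac{\delta P}{z}-\lambda\delta=\frac{P+\lambda-P/z-\lambda z}{t^\alpha-1}\le E(t)\le E(r).$$
So the cluster contributes at most $E(r)+\lambda\delta$. A cluster of cost zero is a single point, and contributes at most $1\le E(r)$.

The total sensitivity is therefore at most $(k+1)E(r)+\lambda$. Put $Z=(r+2)^{\alpha-2}r^{2-2\alpha}$. Then $E(r)=Z(r^\alpha-1)$ and $\lambda=Z(k+1)^2$. So the bound is $(k+1)Z(r^\alpha+k)$, which equals (2.1). This completes the proof of Theorem 1.1. ∎

## 4 Total sensitivity in Euclidean space

We prove Theorem 1.2. For the lower bound, let $\mu$ be uniform on orthonormal vectors $e_1,\dots,e_n$. The center $-e_i$ is at distance 2 from $e_i$ and at distance $\sqrt2$ from the other vectors. Letting $n\to\infty$ gives $\mathfrak S_2(k,\alpha)\ge2^{\alpha/2}$.

For a nonzero finitely supported measure $\omega$, write
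$$Q_\omega(x)=\int\|x-y\|^2d\omega(y),\qquad\Phi(\omega)=\int Q_\omega\,d\omega .$$

LEMMA 4.1. *For all $x$ and $c$, $\ \Phi(\omega)\|x-c\|^2\le2Q_\omega(x)Q_\omega(c)$.*

*Proof.* By homogeneity, let $\omega$ be a probability measure, with mean $m$ and variance $s^2$. Then $Q_\omega(x)=\|x-m\|^2+s^2$ and $\Phi=2s^2$. By Cauchy–Schwarz,
$$(s\|x-m\|+s\|c-m\|)^2\le(\|x-m\|^2+s^2)(s^2+\|c-m\|^2).\qquad∎$$

**4.1 One center.** Let $p=\alpha/2$, and let $p'$ be its conjugate exponent. We may assume that $\mu$ has finite support with at least two points. Among all $g\ge0$ with $\|g\|_{L^{p'}(\mu)}\le1$, choose one that maximizes $\Phi(g\mu)$, and put $\omega=g\mu$.

First-order optimality gives $\int g_1Q_\omega\,d\mu\le\Phi(\omega)$ for every feasible $g_1$. Thus $\|Q_\omega\|_{L^p(\mu)}\le\Phi(\omega)$.

By Hölder's inequality, $Q_\omega(c)^p\le\bar f_{\{c\}}$. Lemma 4.1 now gives $\sigma(x)\le(2Q_\omega(x)/\Phi(\omega))^p$. Integrating yields $\int\sigma\,d\mu\le2^p$.

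**4.2 Several centers.**

LEMMA 4.2. *Let $0<\tau\le1$ and $\lambda=\sqrt{2(1+\tau)}$. For $1\le i\le n$, let $x_i$ be points, let $w_i,t_i>0$, and let $C_i$ be sets of at most $k$ centers. Suppose that*
$$\varrho(x_i,C_i)\ge\lambda t_iw_i,\qquad\varrho(x_j,C_i)\le t_iw_j\quad(j\ne i).$$
*Then $n\le(2k)^{O(\tau^{-2})}$.*

*Proof.* Rescale the $t_i$ and $w_i$ so that the least $t_i$ is $t_1=1$. Some center of $C_1$ is nearest to a set $A_0$ of at least $(n-1)/k$ of the other points. For distinct $i,j\in A_0$ with $w_i\ge w_j$,
$$\lambda w_i-w_j\le\|x_i-x_j\|\le w_i+w_j .$$
It follows that $w_j\ge w_i/5$ and $\|x_i-x_j\|\ge0.4w_i$. So the numbers
$$R_{ij}=\|x_i-x_j\|^2/(w_i^2w_j^2),\qquad i\ne j\in A_0,$$
lie within an absolute constant factor of each other. Set $R_{ii}=0$.

For $A\subseteq A_0$, let $\varphi(A)$ be the maximum of $\sum\pi_i\pi_jR_{ij}$ over probability vectors $\pi$ on $A$. All values $\varphi(A)$ with $|A|\ge2$ also lie within a constant factor of each other.

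Suppose that $|A|>2k$, and pick $i\in A$. Some $c\in C_i$ is nearest to a set $A'\subseteq A\setminus\{i\}$ with $|A'|\ge\max\{2,|A|/(2k)\}$. Let $\pi$ attain $\varphi(A')$, and let $\omega$ put mass $\pi_j/w_j^2$ at $x_j$. Then $\Phi(\omega)=\varphi(A')$ and $Q_\omega(c)\le t_i^2$. Lemma 4.1 gives
$$\sum_j\pi_jR_{ij}\ge(1+\tau)\varphi(A').$$
Now mix $\pi$ with the point mass at $i$, giving the latter weight $s=\tau/3$. We obtain
$$\varphi(A)\ge\big((1-s)^2+2s(1-s)(1+\tau)\big)\varphi(A')\ge(1+\tau^2/3)\,\varphi(A').$$
So the passage from $A$ to $A'$ can be repeated only $O(\tau^{-2})$ times. This proves the lemma. ∎

Let $\mu$ have finite support and total sensitivity $S$. For each support point $x$, choose $f^x$ in the family with $f^x(x)/\overline{f^x}\ge\sigma(x)/2$. Draw $x_1,\dots,x_n$ independently from $\sigma\mu/S$. For $i\ne j$ the ratio
$$\frac{f^{x_i}(x_j)}{\overline{f^{x_i}}\,\sigma(x_j)}$$
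has expectation $1/S$. So in some outcome all these ratios are at most $n^2/S$. For $i=j$ the ratio is at least $1/2$.

If $S\ge2n^2\lambda^\alpha$, this outcome satisfies the hypothesis of Lemma 4.2, with $w_j^\alpha=\sigma(x_j)$ and $t_i^\alpha=n^2\overline{f^{x_i}}/S$. Take $n$ just above the bound of the lemma. We conclude that
$$S\le(2k)^{O(\tau^{-2})}\,2^{\alpha/2}e^{\alpha\tau/2}.$$
The choice $\tau=(\ln(2k)/\alpha)^{1/3}$ proves Theorem 1.2. ∎

## 5 ε-approximators for $W(\mathcal X,k,\alpha)$

Fix a norm on $\mathbb R^d$. Theorem 1.1 of [10] provides an $\varepsilon$-approximator of size $2^{O(\alpha)}(kd/\varepsilon)^{O(1)}$, which is a reweighted sample from the support of $\mu$. We apply it first. So we may assume that $\mu$ is supported on $n$ points, with $\ln n=O(\ell)$. It suffices to achieve error $O(\varepsilon)$ for $\varepsilon$ below a small constant.

We may also assume $n>k$, and scale so that $\Delta_k=1$. Fix an optimal clustering with clusters $U_i$, centers $u_i$, masses $p_i$ and costs $\delta_i$. For $x\in U_i$ put $a(x)=\varrho(x,u_i)$.

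**5.1 Sampling.**

LEMMA 5.1. *Let $B\ge1$, and let $q_0>0$ satisfy $\int q_0\,d\mu\le1$. Suppose that every $f$ in the family can be written as $f_0+f_1$, where $f_0$ is constant on each cluster and*
$$\int|f_0|\,d\mu\le4\bar f,\qquad\int\frac{f_1^2}{q_0}\,d\mu\le B\bar f^2,\qquad\frac{|f_1|}{q_0}\le\frac{B\bar f}{\varepsilon}.$$
*Then $\mu$ has an $O(\varepsilon)$-approximator of size $O(Bkd\ell/\varepsilon^2)$ supported in $\operatorname{support}(\mu)$.*

*Proof.* Choose a probability density $q$ with respect to $\mu$ such that
$$q(x)\ge\frac13\Big(q_0(x)+\frac1{kp_i}+\frac1{n\mu(x)}\Big)\qquad(x\in U_i).$$
Draw $m$ points independently from $q\mu$, and give each the weight $1/(mq(x))$. The resulting measure satisfies $\nu\le3n\mu$.

By Bernstein's inequality, each $\nu(U_i)$ lies in $(1\pm\varepsilon)p_i$ except with probability $2e^{-\Omega(m\varepsilon^2/k)}$. For a fixed $f$, the error on $f_1$ is at most $\varepsilon\bar f$ except with probability $2e^{-\Omega(m\varepsilon^2/B)}$. So with $m=O(Bkd\ell/\varepsilon^2)$ we obtain relative error $O(\varepsilon)$ on the cluster masses and on any prescribed set of $e^{O(kd\ell)}$ functions. We include $a^\alpha$ in that set.

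*Functions with $\bar f_C>(\alpha/\varepsilon)^\alpha$.* Replace $\varrho(x,C)$ by $\varrho(u_i,C)$ on each $U_i$. This changes its $L^\alpha$ norm by $O(1)$, under both $\mu$ and $\nu$, which is a relative change of $O(\varepsilon/\alpha)$. Since the cluster masses are approximated, so is $\bar f_C$.

*The remaining functions.* Put $w_x=\mu(x)^{-1/\alpha}$ and $\eta=\varepsilon/(\alpha n^2)$. These functions satisfy $\varrho(x,C)\le(\alpha/\varepsilon)w_x$ on the support. By the usual volume bound, the ball of radius $(\alpha/\varepsilon)w_x$ about $x$ can be divided into $O(\alpha/(\varepsilon\eta))^d$ pieces of diameter at most $\eta w_x$.

Among these $n$ balls, consider the one of least radius that contains a given center, with ties broken in a fixed way. The *type* of the center records this ball and the piece containing the center. Centers in no ball form one more type. For two centers of the same type and every support point $y$, the truncated distances $\min\{\varrho(y,c),(\alpha/\varepsilon)w_y\}$ differ by at most $\eta w_y$.

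There are $e^{O(kd\ell)}$ sequences of $k$ types. Prescribe one of the remaining functions for each sequence that occurs. Any $C$ and its representative $C'$ then satisfy $|\varrho(y,C)-\varrho(y,C')|\le\eta w_y$ on the support. Under either measure, $\eta w$ has $L^\alpha$ norm at most $\eta(3n^2)^{1/\alpha}\le3\varepsilon/\alpha$. Since every cost is at least 1, the guarantee passes from $C'$ to $C$. ∎

Taking $f_0=0$, $B=\int\sigma\,d\mu$ and $q_0=\sigma/B$ proves Theorem 1.4(1).

**5.2 Proof of Theorem 1.3(1).** Put $r=k^{1/\alpha}$ and $V=(r+2)^{\alpha-2}$. We verify the hypothesis of Lemma 5.1 with $B=O(\alpha^2V)$. If $r<\alpha$, the choice just made suffices, because $\mathfrak S(k,\alpha)\le(\alpha+2)^2V$. So assume that $r\ge\alpha$.

For $x\in U_i$, put $m_i=\delta_i/p_i$ and $b(x)=p_i^{1/\alpha}a(x)$. Define
$$q_1(x)=\frac{a(x)^\alpha+m_i}{2},\qquad q_2(x)=\frac{(1+rb(x))^2}{4kp_i},\qquad q_0=\frac{q_1+q_2}{2}.$$
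Clearly $\int q_1\,d\mu=1$. Choose a cluster uniformly, and then a point of it according to $\mu$. Under this distribution $(rb)^\alpha$ has mean 1. Since $\alpha\ge2$, it follows that $\int q_2\,d\mu\le1$.

Given $f=f_C$, let $D_i=\varrho(u_i,C)$ and $A_i=\int_{U_i}f\,d\mu$. Call $U_i$ *far* if $D_i>\alpha m_i^{1/\alpha}$. For a far cluster, (2.2) gives
$$p_iD_i^\alpha\le(1-1/\alpha)^{-\alpha}A_i\le4A_i .$$
Let $f_0=D_i^\alpha$ on far clusters and $f_0=0$ elsewhere. Then $\int f_0\,d\mu\le4\bar f$, and $f_1=f-f_0$ satisfies $\int|f_1|\,d\mu\le5\bar f$.

**Case A: $x$ lies in a far cluster and $a(x)\le D_i/\alpha$.** Here
$$|f_1(x)|\le e\alpha\,a(x)D_i^{\alpha-1}\le e\alpha\,b(x)(4A_i)^{1-1/\alpha}/p_i .$$
Since $\bar f\ge1$ and $\varepsilon\le1/r$, we get $|f_1|/q_2=O(\alpha k\bar f/r)=O(\alpha V\bar f/\varepsilon)$. The integral of $f_1^2/q_2$ over these points is
$$O\Big(\frac{\alpha^2k}{r^2}\sum_iA_i^{2-2/\alpha}\Big)=O(\alpha^2V\bar f^2).$$

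**Case B: all other points.** Here $D_i\le\alpha\max\{a(x),m_i^{1/\alpha}\}$. Therefore
$$|f_1(x)|\le(D_i+a(x))^\alpha\le2(\alpha+1)^\alpha q_1(x).$$
As $r\ge\alpha$, we have $(\alpha+1)^\alpha=O(\alpha^2V)$. This gives the required pointwise bound. Together with $\int|f_1|\,d\mu\le5\bar f$, it also gives the second moment bound. ∎

## 6 Proof of Theorem 1.3(2)

We use the standard fact that $\mathbb R^m$ contains $\lfloor e^{c\eta^2m}\rfloor$ unit vectors whose pairwise inner products have absolute value at most $\eta$. Here $c>0$ is an absolute constant.

**6.1 Step 1: the instance.** Put $r=k^{1/\alpha}$ and $K=\lceil k/2\rceil$. Define
$$\gamma=\frac{(r+2)^\alpha-(r+1/\alpha)^\alpha}{k},\qquad\text{so that}\qquad\frac1r\le\frac{(r+2)^{\alpha-1}}{k}\le\gamma\le3^\alpha .$$
Let $g=\lceil\gamma\rceil$. Let $h$ be the largest power of two not exceeding $(100r\varepsilon)^{-2}$. Let $L=\lfloor c_1d/(\alpha^2\ell)\rfloor$ for a small constant $c_1$; the assumption on $d$ ensures that $L\ge1$.

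A *copy* consists of $K$ blocks. Each block consists of $L$ layers, and each layer consists of $g$ groups of $h$ points. A *mark* in a layer is the subset of one of its groups on which a chosen row of the $h\times h$ Hadamard matrix has a chosen sign.

There is a center $j$ for each choice of a block together with one mark in each of its layers. A point $i$ and a center $j$ form a *far pair* if $i$ is marked or lies outside that block.

The numbers of points and of centers in a copy are both at most $K(2gh)^L=e^{O(L\ell)}$. Let $d'=\lfloor(d-2)/2\rfloor$. If $c_1$ is small, we can choose unit vectors $u_i\in\mathbb R^{d'}$ for the points and $v_j\in\mathbb R^{d'}$ for the centers, such that within each collection the inner products have absolute value at most $1/(4\alpha)$.

On $\mathbb R^{d'}\times\mathbb R^{d'}\times\mathbb R\times\mathbb R$ define the norm
$$\|(a,b,s,t)\|=|t|+\max\Big\{(1+\tfrac1\alpha)|s|,\ \|a\|_2,\ \|b\|_2,\ \max_{(i,j)\text{ far}}|2\langle u_i,a\rangle+2\langle v_j,b\rangle-s|\Big\}.$$
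If $d$ is odd, extend it to one unused coordinate. Place point $i$ at $(u_i,0,0,0)$ and center $j$ at $(0,-v_j,-1,1-r)$. Their difference is $(u_i,v_j,1,r-1)$.

On this difference, the functional indexed by $(i,j)$ takes the value 3, if it is present. Every other functional has absolute value at most $1+1/\alpha$. So far pairs are at distance exactly $r+2$, and all other pairs are at distance exactly $r+1/\alpha$. Similarly, the *hub* $(0,0,-1,0)$ is at distance $1+1/\alpha$ from every point.

Take $K$ widely separated translates of the copy. Scaling $\mu$ and $\nu$ together is harmless, so give each point mass 1. The number of points is
$$K^2Lgh=\Omega\Big(k^2\cdot\frac{d}{\alpha^2\ell}\cdot\frac{(r+2)^{\alpha-1}}{k}\cdot\frac{1}{r^2\varepsilon^2}\Big).$$
For the claimed bound we enlarge $h$ or use $g\ge1$, according to the size of $\gamma$. Both are done at once by redefining $h$ as the largest power of two not exceeding
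$$\big(\min(1,\gamma)/(100\varepsilon)\big)^2 .$$
This is at least the previous value, and it is at most $\varepsilon^{-2}$, so the construction above remains valid. With this final choice,
$$gh=\Omega\Big(\frac{\gamma\min(1,\gamma)}{\varepsilon^2}\Big)=\Omega\Big(\frac{(r+2)^{\alpha-2}}{k\varepsilon^2}\Big).$$
Hence there are $\Omega(N/(\alpha^2\ell))$ points.

**6.2 Step 2: two queries.** Suppose that an $\varepsilon$-approximator $\nu$ is supported on fewer than a quarter of the points. Then it uses fewer than a quarter of the points of some copy. At least half of the $KL$ layers of that copy contain a group in which $\nu$ misses at least $h/2$ points.

On such a group, the vector $\mu-\nu$ has Euclidean norm at least $\sqrt{h/2}$. By orthogonality, some Hadamard row $H$, taken with a suitable sign, satisfies $\langle H,\mu-\nu\rangle\ge\sqrt{h/2}$.

Define two sets of centers, $C^+$ and $C^-$. Both use the hubs of the other copies and one center for each block of the chosen copy. This is $2K-1\le k$ centers in all. In the layers just selected, $C^+$ uses the mark $\{H=1\}$ and $C^-$ uses the mark $\{H=-1\}$. In the other layers they use identical marks.

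Marking a point raises its cost by $\gamma k$. Thus
$$\int(f_{C^+}-f_{C^-})\,d(\mu-\nu)\ge\gamma k\cdot\frac{KL}{2}\sqrt{h/2}.$$
On the other hand, $(1+1/\alpha)^\alpha\le e$ and $(r+1/\alpha)^\alpha\le ek$. So each of the two costs is at most
$$KLgh\,(eK+ek)+KLh\gamma k\le7KLghk .$$
The approximation guarantee therefore forces $\gamma/g\le40\varepsilon\sqrt h\le0.4\min(1,\gamma)$. But $\gamma/\lceil\gamma\rceil\ge\frac12\min(1,\gamma)$, a contradiction. ∎

## 7 Proof of Theorem 1.4(2)

It suffices to use functions with one center. Let $\beta=3$ in the normed case and $\beta=\sqrt2$ in the Euclidean case. Put $n=\lfloor\beta^\alpha/20\rfloor$. If $n=0$ the bound is trivial.

Let $\gamma=c_2/\alpha$ for a small constant $c_2$, and let $\eta=\gamma^2/2$. In dimension $O(\alpha^5)$ choose unit vectors $u_1,\dots,u_{2n}$ whose pairwise inner products have absolute value at most $\eta$.

In the Euclidean case, set $x_i=u_i$ and $c_j=-u_j$. In the normed case, set $x_i=(u_i,0)$ and $c_j=(-u_j,-1)$, and use the norm
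$$\|(a,s)\|=\max\Big\{|s|,\ \tfrac12\|a\|_2,\ \max_l|2\langle u_l,a\rangle-s|\Big\}.$$
The distance $D=\varrho(x_i,c_i)$ is 2 in the first case and 3 in the second. For $i\ne j$ we have $\varrho(x_i,c_j)\le(1+4\eta)D/\beta$.

Let $\mu$ be uniform on $x_1,\dots,x_n$, and write $f_j=f_{\{c_j\}}$. For $i\le n$,
$$\bar f_i\ge D^\alpha/n\ge20(D/\beta)^\alpha\ge10\bar f_{n+i}.$$
So any $\frac12$-approximator satisfies
$$\int f_i\,d\nu\ge\tfrac{10}{3}\int f_{n+i}\,d\nu>0.\tag{7.1}$$

Consider an arbitrary point $y$, written as $a$ in the Euclidean case and as $(a,s)$ in the normed case. Put $\rho=\max(1,\|a\|_2)$. Say that $y$ *sees* $j$ if $|\langle u_j,a\rangle|>\gamma\rho$.

Suppose that $y$ sees $m\ge1$ indices. Summing the corresponding vectors with suitable signs gives $m\gamma<\sqrt{m+m^2\eta}$. Hence $m<2/\gamma^2$.

If $y$ does not see $j$, then $\varrho(y,c_j)$ is within $O(\gamma\rho)$ of a number $R(y)\ge\rho/2$ that does not depend on $j$. In the Euclidean case, $R(y)=\sqrt{\|a\|_2^2+1}$. In the normed case,
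$$R(y)=\max\Big\{|s+1|,\ |1-s|,\ \tfrac12\sqrt{\|a\|_2^2+1},\ \max_l|2\langle u_l,a\rangle-s-1|\Big\}.$$
So if $c_2$ is small and $y$ sees neither $i$ nor $n+i$, then $f_i(y)\le2f_{n+i}(y)$.

By (7.1), for every $i\le n$ some point in the support of $\nu$ must see $i$ or $n+i$. The support therefore has at least $n\gamma^2/2=\Omega(\beta^\alpha/\alpha^2)$ points. ∎

## References

[1] O. Bachem, M. Lucic, and A. Krause. Practical coreset constructions for machine learning. arXiv:1703.06476, 2017.

[2] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. STOC*, 2002.

[3] V. Braverman, D. Feldman, and H. Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.

[4] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. In *Proc. STOC*, 2022.

[5] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. In *Proc. STOC*, 2021.

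[6] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011.

[7] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[8] L. Huang, J. Li, and X. Wu. On optimal coreset construction for Euclidean (k,z)-clustering. In *Proc. STOC*, 2024.

[9] L. Huang and N. K. Vishnoi. Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. In *Proc. STOC*, 2020.

[10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proc. SODA*, 2010.

[11] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[12] N. Tremblay, S. Barthelmé, and P.-O. Amblard. Determinantal point processes for coresets. *J. Machine Learning Research*, 20, 2019.

[13] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *Proc. FSTTCS*, 2012.
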